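# Lower Complexity Bounds for Variable Metric Methods with Nonsummable Metric Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the scaling matrices of an extrapolated variable metric method may change. The $\mathcal O(1/k^2)$ rate of SFISTA (You and Niu, arXiv:2205.02667) requires $I\preceq D_{k+1}\preceq(1+\eta_k)D_k$ with $\{\eta_k\}$ summable. For every nonnegative sequence $\{\eta_k\}$, we prove lower bounds for all methods that stay in the span of the scaled gradients. This class covers every rule for step-sizes, extrapolation and restart. The hard instances are convex quadratics whose dimension grows with the number $N$ of iterations.

When $D_1=I$ and no upper bound is imposed on $D_k$, we determine the optimal worst-case error within a factor of 16. It is $\mathcal O(1/N^2)$ if and only if $\sum\eta_k<\infty$. When $D_k\preceq\kappa I$ for a fixed $\kappa>1$ and $\{\eta_k\}$ is nonincreasing, it is $\mathcal O(1/N^2)$ if and only if $\eta_k=\mathcal O(1/k)$. For $\eta_k=k^{-p}$ with $0\le p<1$, the best exponent valid for all $\kappa$ is $1+p$. These lower bounds hold for diagonal matrices, and the upper bounds are attained by two modifications of SFISTA.

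## 1 Introduction

Variable metrics and Nesterov's extrapolation are two common ways to speed up proximal gradient methods [1, 2, 4]. You and Niu [12] combined them with the non-monotone backtracking of [10] in SPDCAe, an algorithm for the difference-of-convex program $\min\{f+g-h\}$. Their convergence rate concerns the convex case
$$\min\{\Phi(x):=f(x)+g(x):x\in\mathbb R^n\},\tag{$P_c$}$$
under the following assumptions.

**Assumption 1.**

- (a) $f$ and $g$ are proper and convex, and $g$ is closed.
- (b) $f$ is $L$-smooth over a closed convex set $Y$ with $\operatorname{dom}g\subseteq Y\subseteq\operatorname{int}(\operatorname{dom}f)$.
- (c) $(P_c)$ has a solution $x^*$, with value $\Phi^*$.

**Assumption 2.** For a given nonnegative sequence $\{\eta_k\}$, the symmetric scaling matrices satisfy $D_k\succeq I$ and $D_{k+1}\preceq(1+\eta_k)D_k$ for all $k\ge1$.

If in addition $\sum\eta_k<\infty$, then the convex version of SPDCAe, called SFISTA, satisfies $\Phi(x^k)-\Phi^*=\mathcal O(1/k^2)$. So does its predecessor SFBEM [2]. Summability also underlies the variable metric theory of [3]. In [2, 12] it is enforced by clipping diagonal matrices ever closer to the identity.

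It is natural to ask whether better step-size, extrapolation or restart rules would allow the metric to keep changing. A counterexample for one algorithm cannot settle this question. For instance, larger steps cancel any scalar growth of $D_k$, and a restart discards the momentum acquired in an old metric.

For a fixed metric, the optimal error on convex quadratics is $LR^2/(2(2N+1)^2)$, where $R=\|x^0-x^*\|$ [8]. Three earlier lower bounds are related to changing metrics.

- Knyazev and Lashuk [6] showed that variable preconditioning can slow conjugate gradients to the rate of steepest descent. Consecutive preconditioners are unrelated in their construction.
- Vasin and Gasnikov [11] recently proved the lower bound $\Omega(N^{-2+(2/\pi)\arcsin\alpha})$ for span methods whose gradients have relative error $\alpha$. Matrices with $I\preceq D_k\preceq\kappa I$ correspond to $\alpha=(\kappa-1)/(\kappa+1)$. Their oracle is a nonsymmetric perturbation, and their bound does not address slowly changing metrics.
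- Metelev et al. [7] used trees to prove lower bounds for slowly changing communication networks. There, slowness means that few edges change per round.

We know of no earlier lower bound for all span methods that depends on $\{\eta_k\}$. To state ours, put
$$P_k=\prod_{j<k}(1+\eta_j),\qquad S_N=\sum_{k=1}^NP_k^{-1/2}.$$
Divide $\{1,\dots,N\}$ from left to right into *windows* $W_1,W_2,\dots$, where a window starting at $a$ contains all $k\in[a,N]$ with $P_k\le2P_a$. Put
$$Q_N=\sum_i|W_i|^2\in[N,N^2].$$

We consider methods that stay in the span of the scaled gradients (Sect. 3), and we take the worst case over the dimension, the objective and the matrices. Our results are as follows.

1. With $D_1=I$, the optimal error lies between
$$\frac{LR^2}{2(2S_N+1)^2}\quad\text{and}\quad\frac{2LR^2}{(S_N+1)^2}.$$
The lower bound uses nondecreasing diagonal matrices. It equals the bound of [8] when $\eta_k\equiv0$.

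2. With $D_k\preceq\kappa I$ and $\kappa>1$, the optimal error lies between absolute multiples of
$$LR^2\min\Big\{1,\frac{\kappa}{Q_N}\Big(\frac{Q_N}{N^2}\Big)^{\nu}\Big\}\quad\text{and}\quad LR^2\min\Big\{1,\frac\kappa{Q_N}\Big\},$$
where
$$\nu=\nu(\kappa):=\log_2\Big(1+\frac{2\sqrt\kappa}{\kappa+1}\Big)<\min\Big\{1,\frac3{\sqrt\kappa}\Big\}.$$
The two bounds agree up to an absolute constant when $\kappa\ge\ln^2N$. The lower bound uses diagonal matrices in which at most two entries change per iteration.

3. For full matrices, $\nu$ can be replaced by any number in $(\nu^*,1)$, where $\nu^*=\frac4\pi\arctan\kappa^{-1/2}<\nu$. The constant then depends on that number and on $\kappa$. Since $1+\nu^*$ is the exponent in [11], that exponent persists, up to an arbitrarily small loss, for symmetric metrics with any constant $\eta_k\equiv\eta>0$, however small.

Sect. 2 collects notation. Sect. 3 defines the class of methods and presents two algorithms. Sect. 4 proves the upper and lower bounds, and Sect. 5 derives the resulting thresholds on $\{\eta_k\}$.

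## 2 Notations and preliminaries

For a positive definite matrix $D$, let $\|x\|_D^2=\langle x,Dx\rangle$ and
$$\operatorname{Prox}^D_p(x)=\operatorname*{argmin}_u\{p(u)+\tfrac12\|u-x\|_D^2\}.$$
The projection onto $Y$ in this norm is denoted by $\Pi_Y^D$. It is nonexpansive in the same norm.

**Lemma 2.1** ([2, Lemma 2.4], [12, Proposition 4.1]). *Suppose that Assumption 1 holds. Let $y\in Y$, $t>0$ and $x^+=\operatorname{Prox}^D_{tg}(y-tD^{-1}\nabla f(y))$. If*
$$f(x^+)\le f(y)+\langle\nabla f(y),x^+-y\rangle+\tfrac1{2t}\|x^+-y\|_D^2,\tag{1}$$
*then for all $u$,*
$$\Phi(x^+)\le\Phi(u)+\tfrac1{2t}\|u-y\|_D^2-\tfrac1{2t}\|u-x^+\|_D^2.$$

The hard instances are built from vectors in $\mathbb R^{N+1}$. In this space, $e_j$ is a coordinate vector, $\mathbf 1_J$ is the indicator of an index set $J$, and $\mathbf 1$ is the vector of ones. The difference matrix $\Delta$ is defined by $(\Delta v)_j=v_j-v_{j-1}$, with $v_0=0$. Thus $\Delta\mathbf 1=e_1$, and $\|\Delta\mathbf 1_J\|_1\le2$ for every interval $J$.

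A symmetric matrix $M$ *splits at* $k$ if $M_{ij}=0$ whenever $i\le k<j$. We write $a^{\otimes2}=aa^T$. The following identity, valid for $r>0$, will be used to remove cross terms:
$$(a+b)^{\otimes2}+\frac1r(a-rb)^{\otimes2}=\frac{1+r}{r}\,a^{\otimes2}+(1+r)\,b^{\otimes2}.\tag{2}$$

## 3 Problem formulation and the proposed algorithms

For lower bounds it suffices to take $g=0$ and $Y=\mathbb R^n$. Given $f$, $x^0$ and $\{D_k\}$, define
$$V_0=\{0\},\qquad V_k=V_{k-1}+\operatorname{span}\{D_k^{-1}\nabla f(y):y\in x^0+V_{k-1}\}.$$
A *scaled span method* is a method whose iterates on such problems satisfy $x^k\in x^0+V_k$.

**Remark 3.1.** The definition allows arbitrarily many trial points per iteration, and coefficients chosen with full knowledge of the instance. It covers SPDCAe, SFISTA and SFBEM, run with the given $\{D_k\}$ and with any rules for backtracking, extrapolation and restart. It also covers exact minimization over $x^0+V_k$. It does not cover methods that replace the supplied $D_k$ by another matrix. Some such restriction is necessary, since otherwise a method could ignore the metrics.

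The upper bounds hold for the general problem $(P_c)$. The first algorithm is SFISTA with an additional factor $1+\eta_{k-1}$ in the update of $\theta_k$.

> **Algorithm 1: SFISTA with corrected extrapolation**
>
> Take $x^0=x^{-1}\in Y$, $\theta_0=1$ and $t_0=\eta_0=0$. For $k=1,2,\dots$, choose $t_k>0$ and compute
> $$\theta_k=\tfrac12\Big(1+\sqrt{1+4(1+\eta_{k-1})\theta_{k-1}^2t_{k-1}/t_k}\Big),$$
> $$y^k=\Pi_Y^{D_k}\Big(x^{k-1}+\tfrac{\theta_{k-1}-1}{\theta_k}(x^{k-1}-x^{k-2})\Big),$$
> $$x^k=\operatorname{Prox}^{D_k}_{t_kg}\big(y^k-t_kD_k^{-1}\nabla f(y^k)\big).$$
> The step-size must be such that (1) holds for $(x^+,y,t,D)=(x^k,y^k,t_k,D_k)$.

The step-size may be found by monotone or non-monotone backtracking, and $t_k=1/L$ is always admissible. We denote by $\bar L$ an upper bound on all accepted values of $1/t_k$.

The second algorithm is intended for bounded metrics and a known horizon $N$. It restarts in each window, from a point pulled toward $x^0$ as in Halpern's iteration.

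> **Algorithm 2: SFISTA with anchored restart**
>
> Set $\bar x^0=x^0\in Y$ and $q_0=0$. For each window $W_i$:
>
> 1. Put $T_i=|W_i|$, $\alpha_i=2T_i^2/(q_{i-1}+2T_i^2)$ and $q_i=q_{i-1}+T_i^2$.
> 2. Run $T_i$ iterations of Algorithm 1 from $(1-\alpha_i)\bar x^{i-1}+\alpha_ix^0$, using $D_k$ and $\eta_k$ for $k\in W_i$. Denote the last iterate by $\bar x^i$.
>
> Return the last $\bar x^i$ as $x^N$.

Both algorithms are scaled span methods.

## 4 Complexity analysis

All our lower bounds follow from the next proposition. It is the chain argument of Nesterov [9, Sect. 2.1.2], applied after a linear map $\Psi$ that need not be injective.

**Proposition 4.1.** *Let $\Psi\in\mathbb R^{(N+1)\times n}$ and $\bar x\in\mathbb R^n$ satisfy $\Psi\bar x=\mathbf 1$. Let $D_1,\dots,D_N$ be positive definite, and suppose that $M_k:=\Psi D_k^{-1}\Psi^T$ splits at $k$ for every $k\le N$.*

*(i) Let $\rho\in\mathbb R^{N+1}$ have positive entries and satisfy $\Delta\Psi\Psi^T\Delta^T\preceq\operatorname{diag}(\rho)$. Put $\Theta=\sum_j\rho_j$. Then for any $L,R>0$ there is a convex $L$-smooth quadratic $f$, with a minimizer of norm $R$, such that for $x^0=0$,*
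$$f(x)-\min f\ge\frac{LR^2}{2\Theta\|\bar x\|^2}\qquad\text{for all }x\in V_N.$$

*(ii) Such a vector $\rho$ exists with $\Theta=\sum_\phi\|\Delta\phi\|_1^2$, where $\phi$ runs over the columns of $\Psi$.*

*Proof.* (i) By scaling, we may assume that $L=1$ and $R=\|\bar x\|$. Put
$$f(x)=\tfrac12\big\|\operatorname{diag}(\rho)^{-1/2}(\Delta\Psi x-e_1)\big\|^2.$$
The condition on $\rho$ gives $\|\operatorname{diag}(\rho)^{-1/2}\Delta\Psi\|\le1$, so $f$ is 1-smooth. Moreover, $f(\bar x)=0$.

Let $E_k=\operatorname{span}\{e_1,\dots,e_k\}$. We show by induction that $\Psi V_k\subseteq E_k$. If $\Psi y\in E_{k-1}$, then $\Delta\Psi y-e_1\in E_k$. Both $\operatorname{diag}(\rho)^{-1}$ and $\Delta^T$ preserve $E_k$, so $\nabla f(y)=\Psi^Tu$ with $u\in E_k$. Since $M_k$ splits at $k$, we obtain $\Psi D_k^{-1}\nabla f(y)=M_ku\in E_k$.

For $x\in V_N$ it follows that $(\Psi x)_{N+1}=0$. The entries of $\Delta\Psi x-e_1$ therefore sum to $-1$. The Cauchy–Schwarz inequality gives $1\le2\Theta f(x)$.

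(ii) By the Cauchy–Schwarz inequality, $v^{\otimes2}\preceq\|v\|_1\operatorname{diag}(|v|)$ for every vector $v$. Summing over $v=\Delta\phi$ gives the required matrix inequality with
$$\rho=\sum_\phi\|\Delta\phi\|_1\,|\Delta\phi|.$$
It remains to check that no row of $\Delta\Psi$ vanishes. No row of $\Psi$ vanishes, because $\Psi\bar x=\mathbf 1$. If rows $k$ and $k+1$ of $\Psi$ were equal, then $(M_k)_{k,k+1}=(M_k)_{kk}>0$, contradicting the splitting. ∎

When $D_k$ is diagonal, we call the $j$-th diagonal entry of $D_k^{-1}$ the *weight* of the $j$-th column of $\Psi$ at iteration $k$. Then $M_k$ is the weighted sum of the matrices $\phi^{\otimes2}$.

### 4.1 Convergence rates of the proposed algorithms

The first part below follows the potential argument of [1, 10, 12].

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) For every $z\in\operatorname{dom}g$ and $N\ge1$, Algorithm 1 satisfies*
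$$\Phi(x^N)-\Phi(z)\le\frac{2\bar L\|x^0-z\|_{D_1}^2}{(S_N+1)^2}.$$

*(ii) If $D_k\preceq\kappa I$ for all $k$, then Algorithm 2 satisfies*
$$\Phi(x^N)-\Phi^*\le\frac{16\kappa\bar L\|x^0-x^*\|^2}{Q_N}.$$

*Proof.* (i) Put $v^k=x^{k-1}+\theta_k(x^k-x^{k-1})$ and $\delta_k=\Phi(x^k)-\Phi(z)$. The point $y^k$ is the projection of $(1-\theta_k^{-1})x^{k-1}+\theta_k^{-1}v^{k-1}$. Apply Lemma 2.1 with $u=(1-\theta_k^{-1})x^{k-1}+\theta_k^{-1}z\in Y$. Convexity and nonexpansiveness give
$$t_k\theta_k^2\delta_k+\tfrac12\|z-v^k\|_{D_k}^2\le t_k(\theta_k^2-\theta_k)\delta_{k-1}+\tfrac12\|z-v^{k-1}\|_{D_k}^2.$$
For $k=1$, the term with $\delta_0$ is absent because $\theta_1=1$.

Denote the left side by $a_k$. We have
$$t_k(\theta_k^2-\theta_k)=(1+\eta_{k-1})t_{k-1}\theta_{k-1}^2.$$
Together with Assumption 2, this yields $a_k\le(1+\eta_{k-1})a_{k-1}$ for $k\ge2$. With $A_k=t_k\theta_k^2/P_k$, we obtain $A_N\delta_N\le\frac12\|z-x^0\|_{D_1}^2$.

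Next, $A_1=t_1\ge1/\bar L$, and for $k\ge2$,
$$\sqrt{A_{k-1}}=\sqrt{t_k/P_k}\,\sqrt{\theta_k^2-\theta_k}\le\sqrt{A_k}-\tfrac12\sqrt{t_k/P_k}.$$
Summing gives $\sqrt{A_N}\ge(S_N+1)/(2\sqrt{\bar L})$, which proves (i).

(ii) Put $B=16\kappa\bar L\|x^0-x^*\|^2$ and $\delta_i=\Phi(\bar x^i)-\Phi^*$. Within $W_i$, the quantity corresponding to $S_N$ is at least $T_i/\sqrt2$. Apply (i) with $z=(1-\alpha_i)\bar x^{i-1}+\alpha_ix^*$. The starting point differs from $z$ by $\alpha_i(x^0-x^*)$, so
$$\delta_i\le(1-\alpha_i)\delta_{i-1}+\frac{B\alpha_i^2}{4T_i^2}.$$
For $i=1$, the first term is absent, and $\delta_1\le B/q_1$. If $\delta_{i-1}\le B/q_{i-1}$, then
$$\delta_i\le B\,\frac{q_{i-1}+3T_i^2}{(q_{i-1}+2T_i^2)^2}\le\frac{B}{q_{i-1}+T_i^2}=\frac B{q_i}.$$
The last $q_i$ equals $Q_N$. ∎

### 4.2 A matching lower bound when the metrics have no upper bound

**Theorem 4.2.** *Let $\{\eta_k\}$ be nonnegative, $N\ge1$ and $L,R>0$. Define*
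$$D_k=\operatorname{diag}\big(P_k,\ \max\{1,P_k/P_1\},\dots,\max\{1,P_k/P_N\}\big),$$
*so that $D_1=I$ and $D_k\preceq D_{k+1}\preceq(1+\eta_k)D_k$. There is a convex $L$-smooth quadratic $f$ on $\mathbb R^{N+1}$, with a minimizer at distance $R$ from $x^0=0$, such that*
$$f(x)-\min f\ge\frac{LR^2}{2(2S_N+1)^2}\qquad\text{for all }x\in V_N.$$

*Proof.* Put
$$s_j=P_j^{-1/2},\qquad\sigma_j=\frac12+\sum_{i=j}^Ns_i,\qquad\omega_j=\frac{\sigma_1}{\sigma_j},\qquad r_j=\frac{s_j}{\sigma_{j+1}}.$$
Then $\sigma_{N+1}=1/2$, $\omega_1=1$ and $\omega_{j+1}=(1+r_j)\omega_j$ for $j\le N$. Let $\mathbf 1_{>j}$ be the indicator of $\{j+1,\dots,N+1\}$. Let $\Psi$ have the columns
$$\phi_0=\mathbf 1,\qquad\phi_j=s_j\sqrt{\omega_j/r_j}\,(e_j-r_j\mathbf 1_{>j}),\quad j=1,\dots,N.$$
Take $\bar x$ to be the coordinate vector that selects $\phi_0$.

We first check the splitting. At iteration $k$, the column $\phi_0$ has weight $1/P_k$, and $\phi_j$ has weight $P_j/P_k$ for $1\le j\le k$. Applying (2) for $j=1,\dots,k$ in turn, these columns contribute
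$$\mathbf 1^{\otimes2}+\sum_{j=1}^k\frac{\omega_j}{r_j}(e_j-r_j\mathbf 1_{>j})^{\otimes2}=\sum_{j=1}^k\frac{\omega_{j+1}}{r_j}e_j^{\otimes2}+\omega_{k+1}\mathbf 1_{>k}^{\otimes2}$$
to $P_kM_k$. The other columns are supported in $\{k+1,\dots,N+1\}$. Hence $M_k$ splits at $k$.

Next, $\|\Delta(e_j-r_j\mathbf 1_{>j})\|_1=2+r_j$. Using $(2+r_j)^2=4(1+r_j)+r_j^2$, we find
$$\|\Delta\phi_j\|_1^2=\sigma_1\Big[4s_j+s_j^2\Big(\frac1{\sigma_{j+1}}-\frac1{\sigma_j}\Big)\Big].$$
Since $s_j\le1$, Proposition 4.1(ii) provides
$$\Theta\le1+\sigma_1\Big(4S_N+2-\frac1{\sigma_1}\Big)=(2S_N+1)^2.$$
Proposition 4.1(i), with $\|\bar x\|=1$, completes the proof. ∎

### 4.3 A lower bound for bounded diagonal metrics

The matrices in Theorem 4.2 grow like $P_k$. To keep them bounded, we remove the cross terms along a binary tree. We first group the windows into blocks.

**Lemma 4.1.** *The set $\{1,\dots,N+1\}$ can be partitioned into intervals $I_1,\dots,I_m$, with first elements $1=b_1<\dots<b_m\le N$, such that*
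$$P_{b_{i+1}}\ge2P_{b_i}\quad(i<m),\qquad m\le\frac{2N^2}{Q_N},\qquad\sum_i|I_i|^2\le24Q_N.$$

*Proof.* Put $\lambda=Q_N/N\le N$. Merge windows from left to right, closing a block as soon as its length reaches $\lambda$. The last block may be shorter. Then $m\le N/\lambda+1\le2N^2/Q_N$. Every block begins where a window begins, which gives the first inequality.

The length of a block is at most $\lambda$ plus the length of its last window. The squared lengths therefore sum to at most $2m\lambda^2+2Q_N\le6Q_N$. Appending $N+1$ to the last block at most doubles its length. ∎

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $\{\eta_k\}$ be nonnegative, $\kappa>1$, $N\ge1$ and $L,R>0$. In dimension $\mathcal O(N^2)$, there exist diagonal matrices $D_k$ and a convex $L$-smooth quadratic $f$, with a minimizer at distance $R$ from $x^0=0$, such that:*

*(i) $I\preceq D_k\preceq\kappa I$ and $(1+\eta_k)^{-1}D_k\preceq D_{k+1}\preceq(1+\eta_k)D_k$ for all $k$;*

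*(ii) each diagonal entry is monotone in $k$, and at most two entries change per iteration;*

*(iii) for all $x\in V_N$,*
$$f(x)-\min f\ge cLR^2\min\Big\{1,\frac\kappa{Q_N}\Big(\frac{Q_N}{N^2}\Big)^{\nu(\kappa)}\Big\}.$$

*Proof.* Take the blocks of Lemma 4.1, and put $Q=\sum_i|I_i|^2\ge m$.

*Step 1: the tree.* Choose $d$ with $2m\le2^d<4m$. Consider the complete binary tree whose leaves have height 1 and whose root has height $d$. Give each node of height $\ell$ a row of $2\ell$ slots. List the slots recursively in the order left subtree, node, right subtree. The leaves alone supply at least $2m$ slots.

For a shift $\sigma\in\{0,\dots,m-1\}$, place $I_i$ in slot $\sigma+i$. For a node $u$, let $A_u$, $Z_u$ and $B_u$ be the unions of the blocks in its left subtree, its own slots and its right subtree. These are consecutive, possibly empty, intervals. Put $J_u=A_u\cup Z_u\cup B_u$.

Choose $\sigma$ uniformly at random. A given slot receives each block with probability at most $1/m$, so the expected squared length of its content is at most $Q/m$. By the Cauchy–Schwarz inequality, $\mathbb E|Z_u|^2\le4\ell^2Q/m$ for a node of height $\ell$. Hence some shift satisfies
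$$\sum_u2^{\ell(u)/2}(1+|Z_u|^2)\le\sum_{\ell=1}^d2^{d-\ell/2}\,\frac{5\ell^2Q}m\le1000\,Q,\tag{3}$$
where $\ell(u)$ is the height of $u$ and we used $\sum_{\ell\ge1}\ell^22^{-\ell/2}<50$. Fix this shift.

*Step 2: the parameters.* Let $\gamma(r)=2r/(1+r^2)$, so that $1+\gamma(\kappa^{-1/2})=2^\nu$. Define
$$\epsilon_\ell=2^{-\ell/2},\qquad r_\ell=\max\{\kappa^{-1/2},\epsilon_\ell\}<1,$$
$$\omega_d=1,\qquad\omega_{\ell-1}=(1+\epsilon_\ell)(1+\gamma(r_\ell))\,\omega_\ell.$$
For either value of $r_\ell$, we have $1+\gamma(r_\ell)\le2^\nu(1+2\epsilon_\ell)$. Therefore
$$\omega_0\le2^{\nu d}\exp\Big(3\sum_{\ell\ge1}\epsilon_\ell\Big)\le4e^8m^\nu.\tag{4}$$

*Step 3: the columns and their weights.* The first column of $\Psi$ is $\sqrt\kappa\,\mathbf 1$, with constant weight $1/\kappa$. We can thus take $\|\bar x\|^2=1/\kappa$.

For a node $u$ of height $\ell$, drop the subscripts $u$ and $\ell$, and put $\omega'=(1+\epsilon)\omega$. The node contributes the following columns of constant weight 1:
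$$\sqrt{\omega/\epsilon}\,(\mathbf 1_Z-\epsilon\mathbf 1_{A\cup B}),\qquad\sqrt{\omega'/\epsilon}\,(e_i-e_j)\quad(i,j\in Z,\ i<j).\tag{5}$$
It also contributes the two columns
$$\sqrt{\frac{\omega'}{r(1+r^2)}}\,(\mathbf 1_A-r\mathbf 1_B),\qquad\sqrt{\frac{\omega'}{r(1+r^2)}}\,(\mathbf 1_B-r\mathbf 1_A),\tag{6}$$
whose respective weights at iteration $k$ are
$$w_k=\frac{(1+r^2)\chi_k}{1+\chi_k},\qquad w_k'=\frac{1+r^2}{1+\chi_k}.$$

The sequence $\chi_k$ is defined as follows. If $B$ is empty, take $\chi_k\equiv r^2$. If $A$ is empty and $B$ is not, take $\chi_k\equiv r^{-2}$. Otherwise all $2\ell$ slots of $u$ are occupied. With $a=\min Z$ and $b=\min B$, we then have $P_b/P_a\ge2^{2\ell}\ge r^{-4}$, and we take
$$\chi_k=\min\big\{r^{-2},\ r^2\max\{1,P_k/P_a\}\big\}.$$
In every case,
$$(w_k,w_k')=(r^2,1)\ \text{ for }k\in A,\qquad(w_k,w_k')=(1,r^2)\ \text{ for }k\in B.\tag{7}$$

Both weights are monotone and lie in $[r^2,1]\subseteq[1/\kappa,1]$. Since $1\le\chi_{k+1}/\chi_k\le1+\eta_k$, each changes by a factor of at most $1+\eta_k$. A change from iteration $k$ to $k+1$ requires $k\in Z_u$, and the sets $Z_u$ are disjoint. This proves (i) and (ii). The number of columns is $\mathcal O(N^2)$.

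*Step 4: the splitting.* Fix $k\le N$. Let $G_u$ be the weighted sum of $\phi^{\otimes2}$ over the columns (5) and (6) of $u$. By (2),
$$\omega\mathbf 1_J^{\otimes2}+\frac\omega\epsilon(\mathbf 1_Z-\epsilon\mathbf 1_{A\cup B})^{\otimes2}=\frac{\omega'}\epsilon\mathbf 1_Z^{\otimes2}+\omega'(\mathbf 1_A+\mathbf 1_B)^{\otimes2}.$$
Moreover,
$$\mathbf 1_Z^{\otimes2}+\sum_{i,j\in Z,\ i<j}(e_i-e_j)^{\otimes2}=|Z|\operatorname{diag}(\mathbf 1_Z).$$
Since $w_k+w_k'=1+r^2$, the columns (6) cancel the cross terms between $A$ and $B$. Altogether,
$$\begin{aligned}\omega\mathbf 1_J^{\otimes2}+G_u={}&\frac{\omega'|Z|}\epsilon\operatorname{diag}(\mathbf 1_Z)+\omega'\Big(1+\frac{w_k+r^2w_k'}{r(1+r^2)}\Big)\mathbf 1_A^{\otimes2}\\&+\omega'\Big(1+\frac{r^2w_k+w_k'}{r(1+r^2)}\Big)\mathbf 1_B^{\otimes2}.\end{aligned}\tag{8}$$

We claim that whenever $k\in J_u$, the matrix
$$\omega_{\ell(u)}\mathbf 1_{J_u}^{\otimes2}+\sum_{v\text{ in the subtree of }u}G_v$$
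splits at $k$. We use induction on the height. Note that a matrix supported on $J'\times J'$ splits at $k$ if $J'$ is an interval not containing $k$.

If $k\in Z_u$, every term on the right of (8), and every $G_v$ with $v$ below $u$, is diagonal or has such a support. This case includes the leaves.

If $k\in A_u$, then by (7) the coefficient of $\mathbf 1_A^{\otimes2}$ in (8) is $\omega'(1+\gamma(r))=\omega_{\ell-1}$. This term, together with the left subtree, splits by the induction hypothesis. All other terms are diagonal or supported on $B_u\times B_u$. The case $k\in B_u$ is symmetric.

At the root, the matrix in the claim is $M_k$.

*Step 5: the estimate.* Apart from their square-root factors, the two types of columns in (5) have $\|\Delta\phi\|_1\le6$ and $\|\Delta\phi\|_1\le4$, and the columns in (6) have $\|\Delta\phi\|_1\le4$. Since $r\ge\epsilon$ and $\omega\le\omega'\le\omega_0$, node $u$ contributes at most
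$$\frac{\omega_0}{\epsilon}\big(36+8|Z|^2+32\big)\le68\,\omega_0\,2^{\ell/2}(1+|Z|^2)$$
to $\sum_\phi\|\Delta\phi\|_1^2$. The first column contributes $\kappa$. By (3), (4) and Lemma 4.1,
$$\Theta\|\bar x\|^2\le1+\frac{Cm^\nu Q}\kappa\le1+C'\,\frac{Q_N}{\kappa}\Big(\frac{N^2}{Q_N}\Big)^\nu$$
with absolute constants $C$ and $C'$. Proposition 4.1 gives (iii). ∎

### 4.4 A better exponent for full matrices

For full matrices, the tree can be replaced by a power weight on the unit circle. Inequality (9) below is the classical Helson–Szegő estimate of the angle between past and future [5]. We include its short proof.

**Theorem 4.4.** *Let $\kappa>1$ and $\frac4\pi\arctan\kappa^{-1/2}<\nu'<1$. There is $c=c(\kappa,\nu')>0$ with the following property. For every nonnegative $\{\eta_k\}$, $N\ge1$ and $L,R>0$, there exist symmetric matrices satisfying Theorem 4.3(i) and a convex $L$-smooth quadratic $f$ on $\mathbb R^{N+1}$, with a minimizer at distance $R$ from $x^0=0$, such that*
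$$f(x)-\min f\ge\frac{cLR^2}{Q_N}\Big(\frac{Q_N}{N^2}\Big)^{\nu'}\qquad\text{for all }x\in V_N.$$

*Proof.* In this proof, constants $C$ depend only on $\kappa$ and $\nu'$. Merge the blocks of Lemma 4.1 in consecutive groups of $\lceil2\kappa\rceil$, and keep the same notation. Then
$$P_{b_{i+1}}\ge e^\kappa P_{b_i}\quad(i<m),\qquad m\le2N^2/Q_N,\qquad\sum_i|I_i|^2\le CQ_N.$$
Put $s=(1-\nu')/2\in(0,\frac12)$ and $\zeta=\sin\pi s$. The hypothesis on $\nu'$ gives
$$\frac{1+\zeta}{1-\zeta}=\cot^2\frac{\pi\nu'}4<\kappa.$$

*Step 1: two quadratic forms.* Let $\psi(z)=(1-z)^{-2s}$. This function belongs to the Hardy space $H^1$ and satisfies $|\arg\psi|\le\pi s$. For $u\in\mathbb R^{N+1}$, define
$$\hat u(z)=\sum_{i=1}^m\langle\mathbf 1_{I_i},u\rangle z^i,\qquad G[u]=\int|\hat u|^2|\psi|,\qquad H[u]=\sum_i|I_i|\sum_{j\in I_i}u_j^2.$$
Integrals are means over the unit circle, and we identify quadratic forms with their matrices.

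Suppose that all blocks supporting $u$ precede all blocks supporting $v$. On the circle, $\overline{\hat u}\hat v$ is then a polynomial in $z$ without constant term, so $\int\overline{\hat u}\hat v\psi=0$. The bound on $\arg\psi$ gives $\big||\psi|-\psi\cos\pi s\big|\le\zeta|\psi|$. Hence
$$\Big|\int\overline{\hat u}\hat v|\psi|\Big|\le\zeta\sqrt{G[u]G[v]}.\tag{9}$$
If $u$ is supported on at most two blocks, then $|\hat u|^2\le2H[u]$, and so
$$G[u]\le CH[u].\tag{10}$$

*Step 2: the metrics.* For $0\le i\le m$, write $u=u^-+u^\circ+u^+$. Here $u^\circ$ is the restriction of $u$ to $I_i\cup I_{i+1}$, with $I_0=I_{m+1}=\emptyset$, and $u^-$, $u^+$ are its restrictions to the earlier and later blocks. For a constant $\Lambda>0$, define
$$K[u]=G[u]+\Lambda H[u],\qquad K_i[u]=G[u^-]+G[u^+]+\Lambda H[u].$$
The matrix $K_i$ splits at every $k\in I_i\cup I_{i+1}$.

Let $X=G[u^-+u^+]+\Lambda H[u]$. By (9),
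$$(1-\zeta)K_i[u]\le X\le(1+\zeta)K_i[u].$$
By (10) and the triangle inequality,
$$\big|\sqrt X-\sqrt{K[u]}\big|\le\sqrt{G[u^\circ]}\le\delta\sqrt{K[u]},\qquad\delta=\sqrt{C/\Lambda}.$$
Choose $\Lambda$, depending only on $\kappa$ and $\nu'$, so large that $\delta<1$ and $\big(\frac{1+\delta}{1-\delta}\big)^2\frac{1+\zeta}{1-\zeta}\le\kappa$. Then $M=\frac{(1+\delta)^2}{1-\zeta}K$ is positive definite, and
$$M/\kappa\preceq K_i\preceq M\qquad(0\le i\le m).\tag{11}$$

For $k\in I_i$ with $k\le N$, put
$$\tau_k=\min\{1,\kappa^{-1}\ln(P_k/P_{b_i})\},\qquad M_k=(1-\tau_k)K_{i-1}+\tau_kK_i.$$
This matrix splits at $k$. For $i<m$, the same formula evaluated at $k=b_{i+1}$ gives $K_i$, which agrees with the definition in the next block. Consequently, for $k\in I_i$ with $k<N$,
$$M_{k+1}-M_k=\xi_k(K_i-K_{i-1})\quad\text{with }0\le\xi_k\le\eta_k/\kappa.$$
By (11), $M_{k+1}\preceq(1+\eta_k)M_k$ and $M_k\preceq(1+\eta_k)M_{k+1}$.

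Set $\Psi=M^{1/2}$, $\bar x=\Psi^{-1}\mathbf 1$ and $D_k=\Psi M_k^{-1}\Psi$, with $D_k=D_N$ for $k>N$. These matrices satisfy Theorem 4.3(i), and $\Psi D_k^{-1}\Psi^T=M_k$ for $k\le N$.

*Step 3: the estimate.* We have $\langle\mathbf 1,u\rangle=\int\hat u\,\overline{\sum_{i=1}^mz^i}$. At the point of the circle with argument $\vartheta\in[-\pi,\pi]$, the last sum has modulus at most $\min\{m,\pi/|\vartheta|\}$, and $|\psi|^{-1}\le|\vartheta|^{2s}$. The Cauchy–Schwarz inequality yields
$$\langle\mathbf 1,u\rangle^2\le Cm^{1-2s}G[u]\le Cm^{\nu'}M[u].$$
Thus $\|\bar x\|^2=\mathbf 1^TM^{-1}\mathbf 1\le Cm^{\nu'}$.

Finally, let $u=\Delta^Ty$, so that $u_j=y_j-y_{j+1}$ with $y_{N+2}=0$. Then
$$\hat u(z)=y_1+(1-z^{-1})\sum_{i=1}^my_{b_i}z^i.$$
Since $|1-z|^2|\psi|\le4$ on the circle, Parseval's identity gives $G[u]\le C\|y\|^2$. We also have
$$H[u]\le2\sum_i|I_i|\sum_{j\in I_i}(y_j^2+y_{j+1}^2).$$
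Hence $\Delta M\Delta^T\preceq\operatorname{diag}(\rho)$ for a positive vector $\rho$ with $\Theta\le C(N+1+\sum_i|I_i|^2)\le CQ_N$. Proposition 4.1(i) and $m\le2N^2/Q_N$ complete the proof. ∎

## 5 Thresholds for the metric changes

Fix $L$, $R$ and $\{\eta_k\}$. Let $\mathcal E_N$ be the supremum of
$$\inf\{f(x)-\min f:x\in x^0+V_N\}$$
over all dimensions, all convex $L$-smooth $f$ with a minimizer within distance $R$ of $x^0$, and all $\{D_k\}$ satisfying Assumption 2 with $D_1=I$. Define $\mathcal E_N^\kappa$ in the same way, replacing $D_1=I$ by $D_k\preceq\kappa I$ for all $k$. No scaled span method can guarantee a smaller error on the corresponding class. The upper bounds below come from Algorithms 1 and 2 with $t_k=1/L$.

**Corollary 5.1.** *The following statements hold.*

*(i) $\mathcal E_N=\mathcal O(1/N^2)$ if and only if $\sum_k\eta_k<\infty$.*

*(ii) $\mathcal E_N\to0$ if and only if $\sum_kP_k^{-1/2}=\infty$.*

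*(iii) If $\eta_k=a/k$, then $\mathcal E_N$ has exact order $N^{a-2}$ for $0\le a<2$, order $(\ln N)^{-2}$ for $a=2$, and order $1$ for $a>2$.*

*Proof.* By Theorems 4.1(i) and 4.2, $\mathcal E_N$ has exact order $S_N^{-2}$, which gives (ii). The ratio $S_N/N$ tends to $\lim_kP_k^{-1/2}$. This limit is positive exactly when $\{\eta_k\}$ is summable, which gives (i). In (iii), $P_k$ has exact order $k^a$. ∎

**Corollary 5.2.** *Fix $\kappa>1$.*

*(i) $\mathcal E_N^\kappa=\mathcal O(1/N^2)$ if and only if $\inf_NQ_N/N^2>0$.*

*(ii) If $\{\eta_k\}$ is nonincreasing, this is equivalent to $\eta_k=\mathcal O(1/k)$.*

*(iii) If $\eta_k=ak^{-p}$ with $a>0$ and $0\le p<1$, there are $c,C>0$, independent of $N$, such that*
$$cN^{-(1+p)-(1-p)\nu(\kappa)}\le\mathcal E_N^\kappa\le CN^{-(1+p)}.$$
*In particular, no exponent larger than $1+p$ is valid for all $\kappa$.*

*Proof.* Statement (i) follows from Theorems 4.1(ii) and 4.3, because $\nu(\kappa)<1$.

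(ii) Suppose that $\eta_k=\mathcal O(1/k)$. For some $\varepsilon>0$, the product $P_k$ grows by a factor of at most 2 on $[(1-\varepsilon)N,N]$. This interval meets at most two windows, so $Q_N\ge(\varepsilon N/2)^2$.

Conversely, monotonicity implies $(1+\eta_N)^{|W_i|-1}\le2$ for every window. If $\eta_N>0$, then
$$Q_N\le N\max_i|W_i|\le N\Big(1+\frac1{\log_2(1+\eta_N)}\Big).\tag{12}$$
Thus $Q_N/N^2\to0$ along any subsequence on which $N\eta_N\to\infty$.

(iii) There are at most $1+\log_2P_N=\mathcal O(N^{1-p})$ windows. The Cauchy–Schwarz inequality and (12) show that $Q_N$ has exact order $N^{1+p}$. Apply Theorems 4.1(ii) and 4.3, and note that $\nu(\kappa)\to0$ as $\kappa\to\infty$. ∎

**Remark 5.1.** In Theorem 4.3, each diagonal entry has total variation at most $\kappa-1$. Taking $\eta_k\equiv1$ shows that a uniform bound on the variation of each separate entry, however small, does not give a dimension-free $\mathcal O(1/N^2)$ guarantee for scaled span methods.

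**Remark 5.2.** If $\sum\eta_k=\infty$, a single instance in $\ell_2$ defeats all scaled span methods. Choose increasing $N_i$ with $N_i/S_{N_i}\ge4^i$, and take the direct sum of the instances of Theorem 4.2 with $N=N_i$ and $R=2^{-i}$. By induction, the space $V_k$ of the sum projects into the space $V_k$ of each summand. Hence
$$N_i^2\big(f(x^{N_i})-\min f\big)\ge4^iL/18\to\infty.$$

## 6 Conclusion

We have determined how far the summability condition in the $\mathcal O(1/k^2)$ theorem of You and Niu can be weakened, for dimension-free guarantees and methods in the span of the scaled gradients. Without an upper bound on the scaling matrices it cannot be weakened at all, and a one-factor correction of SFISTA is optimal within a factor of 16 for every $\{\eta_k\}$. With $I\preceq D_k\preceq\kappa I$, $\kappa>1$ and nonincreasing $\{\eta_k\}$, it can be weakened exactly to $\eta_k=\mathcal O(1/k)$. Anchored restart is optimal up to an absolute constant whenever $\kappa\ge\ln^2N$.

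Three questions remain open. First, for fixed $\kappa$ and $\eta_k=k^{-p}$ with $0\le p<1$, we locate the optimal exponent only within the interval $[1+p,\ 1+p+(1-p)\nu^*]$. Second, the constant in Theorem 4.3 is very small, and we have not tried to optimize it. Third, our matrices are chosen adversarially. Particular scaling rules, such as the AdaGrad-type and split-gradient rules used in [12], may admit better guarantees.
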